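# Data-Driven MPC on Bounded-Degree Networks: When Polynomially Many Demonstrations Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies built from stored Model Predictive Control (MPC) solutions can be certified near-optimal, but the available certificates need enough demonstrations to cover the state space. We determine when this exponential requirement can be avoided for $n$ nonlinear subsystems coupled along a bounded-degree graph. We assume Lipschitz dynamics on an invariant compact product set, a discounted cost of quadratic type and a quadratic bound on the optimal value, with constants independent of $n$. Convexity, weak coupling, contraction and decay of sensitivity are not assumed. Let $K_G(\epsilon)$ be the smallest component size achievable by a random deletion of nodes that removes each node with probability at most $\epsilon$. For plant classes with sufficiently large constants, polynomially many demonstrations achieve every fixed relative error, uniformly over initial states, if and only if $K_G(\epsilon)=O(\log n)$ for every $\epsilon$. Sufficiency comes from a certified policy that patches together pieces of exact finite-horizon MPC solutions. Necessity holds for every learner that sees the plant only through demonstrations, even adaptively chosen expert ones. At a fixed small error, grids need $O(\log n)$ demonstrations, planar graphs $O(n\log n)$, and expanders $2^{\Theta(n)}$.

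## I. Introduction

MPC computes each input by solving an optimal control problem online, which is often too slow for large or fast systems. Explicit and approximate MPC move this work offline [4]–[6]. Memory-based schemes do so by storing solved instances and retrieving one at run time [2], [3], [7]. Pan, Castellano and Mallada [1] showed that finite-horizon solutions, which they call *non-expert demonstrations*, suffice to certify a prescribed relative error against the infinite-horizon optimum. Their sample complexity is a covering number of the state space, so it is exponential in the dimension, as are the bounds in [2], [6]. Their six-dimensional example already stores more than $350{,}000$ trajectories, and they leave tighter bounds and high-dimensional systems open.

Large systems are usually networks of small ones. The main approach to exploiting this structure is *decay of sensitivity*: distant nodes should barely influence each other's optimal decisions. It holds for linear-quadratic problems [8], and locally for nonlinear programs under second-order conditions [9]. When assumed, it yields separable approximations of the value function [10]. Grüne and Sperl [11] prove it around the zero solution for decoupled nonlinear dynamics. For general nonlinear networks it is false, since one node can switch every optimal input (Remark 3). Compositional methods obtain symbolic controllers from linearly many subsystem samples [12], but they do not address optimality from demonstrations.

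This leaves two questions.

1. Can a certified near-optimal policy for a nonlinear network be built from few demonstrations when sensitivity does not decay?
2. On which networks is this possible?

We answer both through *fractional fragility*. This graph property was introduced by Dvořák [13] as an abstraction of Baker's shifting technique [14]. It is sufficient for approximation schemes for constraint satisfaction [15] and is closely related to amenability [16]. The closest converse we know is that amenability is necessary for efficient local coordination in games [17]. That result restricts the information available to each agent, whereas our lower bound allows arbitrary centralized policies. Our contributions, under Assumptions 1–4 below, are as follows.

1. We define a policy that copies different parts of the network from different demonstrations. As in [1], it is greedy for a computable upper envelope, but the condition $\gamma L_f<1$ of [1] is not needed (Theorem 1).
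2. We give a non-adaptive sampling rule whose complexity is exponential in a *fragment size* of the graph instead of the state dimension (Theorem 2).
3. On every bounded-degree graph, we prove a lower bound exponential in the fragment size, up to a factor $n$. This characterizes the families with polynomial sample complexity (Theorem 3, Corollary 1).
4. When $\gamma L_f^2<1$, we determine the dependence on the relative error $\mu$, up to logarithmic factors in the top exponent. It is exponential in $\mu^{-D}$ on large $D$-dimensional grids, and doubly exponential in $1/\mu$ on worst-case planar graphs (Corollary 2).

Section II sets up the problem. Section III constructs the policy, Section IV gives the lower bound, and Section V treats examples.

## II. Preliminaries

### A. Infinite-horizon optimal control on a network

Let $G=(V,E)$ have $n$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Write $d$ for the graph distance, with $d(v,\emptyset)=\infty$, and set $A^{+r}=\{v:d(v,A)\le r\}$. Node $v$ has a state $x_v$ and an input $u_v$. Norms are Euclidean, and $x_A$ is the restriction of $x$ to $A\subset V$, extended by zero when needed. For $\gamma\in(0,1)$, define

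$$
J(x_0)=\inf_{u_0,u_1,\ldots\in\mathbb U}\ \sum_{t\ge0}\gamma^t l(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t).
$$

**Assumption 1 (Invariant domain).** The sets $\mathbb X=\prod_v\mathbb X_v$ and $\mathbb U=\prod_v\mathbb U_v$ are compact and contain $0$. Each $\mathbb X_v$ lies in the unit ball of $\mathbb R^p$, and $f(\mathbb X\times\mathbb U)\subset\mathbb X$.

**Assumption 2 (Local interactions).** The cost is $l=\sum_v l_v$, with $l_v=|h_v|^2$ for vector-valued maps $h_v$. Both $f_v$ and $h_v$ vanish at the origin and depend only on the states and inputs of $v$ and its neighbors.

**Assumption 3 (Lipschitz continuity).** With $h=(h_v)_v$ and $L_h\ge1$,

$$
\begin{aligned}
\|f(x,u)-f(x',u')\|&\le L_f\|x-x'\|+L_u\|u-u'\|,\\
\|h(x,u)-h(x',u')\|&\le L_h(\|x-x'\|+\|u-u'\|).
\end{aligned}
$$

**Assumption 4 (Cost bounds).** We have $l_v(x,u)\ge|x_v|^2+|u_v|^2$, and $J(x)\le\beta\|x\|^2$ for some $\beta\ge1$.

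A pair $(f,h)$ satisfying these assumptions is called a *plant*.

**Remark 1.** Invariance is also assumed in [1]. The bound on $J$ is the usual cost controllability condition of MPC without terminal constraints [18]. The cost $\|x\|^2+\|u\|^2$ is allowed, as are unstable equilibria, unactuated nodes, finite input sets and discontinuous optimal policies.

### B. Goal of the paper

Let $J_\pi$ be the discounted closed-loop cost of a policy $\pi:\mathbb X\to\mathbb U$. For $\mu,\eta\in(0,1]$, we adopt the criterion of [1]:

$$
\sup_{x\in\mathbb X}\frac{J_\pi(x)-J(x)}{J(x)+\eta}\le\mu. \tag{1}
$$

The offset $\eta$ does not grow with $n$. A policy must therefore perform well even when only a small part of the network is away from equilibrium. We will relate the amount of data needed for (1) to the following quantity.

**Definition 1 (Fragment size, after [13]).** A set $Z\subset V$ is a *$K$-cut* if every component of $G-Z$ has at most $K$ nodes. For $\epsilon\in(0,1)$ and an integer $R\ge0$, let $K_G(\epsilon,R)$ be the least $K$ for which some random $K$-cut satisfies

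$$
\mathbb P\big(d(v,Z)\le R\big)\le\epsilon\qquad\text{for all }v\in V.
$$

We write $K_G(\epsilon)=K_G(\epsilon,0)$.

A ball of radius $R$ has at most $\Delta^{R+1}$ nodes, so

$$
1\le K_G(\epsilon,R)\le K_G(\epsilon\Delta^{-R-1})\le n. \tag{2}
$$

### C. Non-expert demonstrations

Let $z=(x,\mathbf u)$ consist of an initial state and a plan $\mathbf u=(u_0,\ldots,u_{N-1})\in\mathbb U^N$. For $A\subset V$, put

$$
e_A(z)=\sum_{v\in A}\sum_{t<N}\gamma^t l_v(x_t,u_t),\qquad
\|\mathbf u_A\|^2=\sum_{v\in A}\sum_{t<N}\gamma^t|u_{t,v}|^2,
$$

and $\|z_A\|^2=\|x_A\|^2+\|\mathbf u_A\|^2$. Assumption 4 gives $\|z_A\|^2\le e_A(z)$. The MPC problem with zero terminal cost is

$$
J_N(x)=\min_{\mathbf u\in\mathbb U^N}e_V(x,\mathbf u). \tag{3}
$$

A *demonstration* is one global solution of (3) for the whole network, together with its predicted states and node costs.

**Definition 2 (Sample complexity).** A learner knows $G$, $\mathbb X$, $\mathbb U$ and the constants above, but sees the plant only through demonstrations. It may choose each initial state and each horizon, including $N=\infty$, adaptively and at random. Let $M^\star(G,\mu)$ be the least $M$ with the following property. For all $\mathbb X,\mathbb U$, some learner uses at most $M$ demonstrations and, for every plant and every choice of minimizers, returns a policy satisfying (1) with probability at least $2/3$.

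We use the constants

$$
\Lambda=L_h(2+L_u)\sum_{t<N}(\sqrt\gamma L_f)^t,\qquad
\theta=\Big(\frac{\Lambda^2}{1+\Lambda^2}\Big)^{1/(2N)}.
$$

They do not depend on $n$, and they satisfy $\Lambda\ge1$ and $\theta^{-2N}\le2$.

**Proposition 1 (Finite-horizon estimates).** *Under Assumptions 1–4, the following hold for all $N\ge1$ and $A\subset V$.*

*(a) $J_N\le J\le\big(1+\beta(1-1/\beta)^N\big)J_N$.*

*(b) $\big|\sqrt{e_A(z)}-\sqrt{e_A(z')}\big|\le\Lambda\|(z-z')_{A^{+N}}\|$. In particular, $e_A(z)\le\Lambda^2\|z_{A^{+N}}\|^2$.*

*(c) If $z=(x,\mathbf u)$ solves (3), then*

$$
\|z_A\|^2\le\Lambda^2\sum_{v\in V}\theta^{d(v,A)}|x_v|^2 .
$$

Appendix I contains the proof. Part (c) says that an optimal plan is small wherever the nearby initial state is small. It is a finite-horizon counterpart, for coupled dynamics, of the estimate in [11]. It does not compare two optimal plans, and no such comparison will be needed.

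## III. Data-driven Policy

### A. Patched nonparametric policy

Fix a nonempty dataset $\mathcal D$ of horizon-$N$ demonstrations $\tilde z=(\tilde x,\tilde{\mathbf u})$ and a nonempty list $\mathcal Z$ of cuts. For $Z\in\mathcal Z$ and a component $B$ of $G-Z$, define the *core* $B^\circ=B\setminus Z^{+N}$ and the *rim* $B^\partial=B\cap Z^{+2N}$. The score of a demonstration on $B$ is

$$
s_B(x,\tilde z)=\Big(\sqrt{e_{B^\circ}(\tilde z)}+\Lambda\|(x-\tilde x)_B\|\Big)^2+\Lambda^2\|\tilde{\mathbf u}_{B^\partial}\|^2 .
$$

The first term is a local version of the value-plus-distance score of [1]–[3]. The second charges for inputs that could disturb other components.

**Definition 3 (Patched policy).** Let

$$
\hat J(x)=\min_{Z\in\mathcal Z}\Big\{\Lambda^2\|x_{Z^{+2N}}\|^2+\sum_{B}\min_{\tilde z\in\mathcal D}s_B(x,\tilde z)\Big\}, \tag{4}
$$

where $B$ ranges over the components of $G-Z$. Take minimizers in (4). The *patched plan* $\mathbf u(x)$ is zero on $Z$ and copies, on each $B$, the plan of the demonstration selected for $B$. The policy $\pi_{\mathcal D}(x)$ is the first input of $\mathbf u(x)$.

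Once the terms independent of $x$ are stored, evaluating (4) takes $O(pn|\mathcal Z||\mathcal D|)$ operations and uses no model. Adding data can only decrease $\hat J$.

### B. Policy evaluation bound

Set $\zeta=(1-\gamma)\eta$ and $\delta=1-3\mu/10$, and define the computable certificate

$$
J_{\rm ub}(x)=\delta^{-1}\Big(\big(1+\tfrac{\mu}{10}\big)\hat J(x)+\tfrac{\mu\eta}{5}\Big).
$$

**Theorem 1 (Policy evaluation inequality).** *Under Assumptions 1–4, $J_N(x)\le e_V(x,\mathbf u(x))\le\hat J(x)$ for all $x$. Suppose also that*

$$
N\ge1+\beta\log(10\beta^2/\mu) \tag{5}
$$

*and that the data satisfy*

$$
\hat J(x)\le J_N(x)+\tfrac{\mu}{10}\big(\|x\|^2+\zeta\big)\qquad\text{for all }x\in\mathbb X. \tag{6}
$$

*Then*

$$
J_{\pi_{\mathcal D}}\le J_{\rm ub}\le J+\mu(J+\eta),
$$

*so (1) holds. If in addition $\varrho:=(1-\delta/\beta)/\gamma<1$, closed-loop trajectories obey*

$$
\|x_t\|^2\le\beta\varrho^t\|x_0\|^2+\frac{\mu\zeta}{5\gamma(1-\varrho)} .
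$$

*Proof.* **Step 1. Cost of the patched plan.** Let $z=(x,\mathbf u(x))$ and let $Z$ be the selected cut. The cores and $Z^{+N}$ partition $V$. Every path leaving a component $B$ meets $Z$, so $(B^\circ)^{+N}\subset B$. On $B$, the plan of $z$ equals that of the selected $\tilde z$. Proposition 1(b) therefore gives

$$
\sqrt{e_{B^\circ}(z)}\le\sqrt{e_{B^\circ}(\tilde z)}+\Lambda\|(x-\tilde x)_B\|
$$

and

$$
e_{Z^{+N}}(z)\le\Lambda^2\|x_{Z^{+2N}}\|^2+\Lambda^2\sum_B\|\mathbf u(x)_{B^\partial}\|^2 .
$$

Squaring the first bound and summing yields $e_V(z)\le\hat J(x)$. The inequality $J_N(x)\le e_V(z)$ holds because $\mathbb U$ is a product, so the patched plan is admissible.

**Step 2. A $\delta$-Bellman inequality.** Let $\tau=\beta(1-1/\beta)^{N-1}$. By (5), $\tau\le\mu/(10\beta)$. Write $u=\pi_{\mathcal D}(x)$ and $x^+=f(x,u)$. The tail of the patched plan is admissible from $x^+$, so $l(x,u)+\gamma J_{N-1}(x^+)\le\hat J(x)$. By Proposition 1(a), (6) and Assumption 4,

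$$
l(x,u)+\gamma J(x^+)\le(1+\tau)\hat J(x)\le J(x)+\tau\beta\|x\|^2+\tfrac\mu5(\|x\|^2+\zeta).
$$

Since $\|x\|^2\le l(x,u)$, it follows that

$$
\delta\,l(x,u)+\gamma J(x^+)\le J(x)+\tfrac\mu5\zeta. \tag{7}
$$

**Step 3. Performance and stability.** Summing (7) along the closed loop with weights $\gamma^t$ gives $J_{\pi_{\mathcal D}}\le\delta^{-1}(J+\mu\eta/5)$. This is at most $J_{\rm ub}$, because $J\le(1+\tau)J_N\le(1+\mu/10)\hat J$.

Next, (6) implies $\hat J\le(1+\mu/10)J+\mu\eta/10$. For $\mu\le1$ we have $(1+\mu/10)^2\le\delta(1+\mu)$ and $\delta\ge0.7$. Hence

$$
J_{\rm ub}\le(1+\mu)J+\tfrac{0.31}{0.7}\mu\eta\le J+\mu(J+\eta).
$$

Finally, inserting $l(x,u)\ge J(x)/\beta$ in (7) gives $J(x^+)\le\varrho J(x)+\mu\zeta/(5\gamma)$. Iterate this and use $\|x\|^2\le J(x)\le\beta\|x\|^2$. ∎

### C. Parallel sampling with performance guarantees

To obtain (6), we excite small connected sets at all amplitudes, and we let distant sets share a demonstration. Put

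$$
\nu=\frac{\mu}{1000\Lambda^4},\qquad R=\Big\lceil\frac{\log\nu}{\log\theta}\Big\rceil,\qquad K=K_G(\nu,R),\qquad \Gamma=\max_v\sum_{v'\in V}\theta^{d(v,v')}.
$$

Always $1\le\Gamma\le n$, and on grids $\Gamma$ is bounded independently of $n$.

> **Algorithm 1: Parallel multiscale sampling**
>
> 1. Color the nodes with $\lceil\Gamma/(\nu\theta^{2K})\rceil$ colors so that, for every $v$,
> $$\sum_{v'\ne v\text{ of the same color}}\theta^{d(v,v')}\le\nu\theta^{2K}. \tag{8}$$
> 2. Take the scales $a=\sqrt K,\sqrt K/2,\sqrt K/4,\ldots$, ending with the first for which $na^2\le\zeta$.
> 3. For each node $v$ and scale $a$, form a list $Y_{v,a}$ as follows. For every connected set $B\ni v$ with $|B|\le K$, include a maximal $\nu a$-separated subset of $\{y\in\mathbb X:\ y=y_B,\ \|y\|\le a\}$. Pad all lists with zeros to a common length.
> 4. For each color, scale $a$ and list position $k$, request a demonstration from $\sum_vY_{v,a}[k]$, summing over the nodes of that color. Store it in $\mathcal D$.
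> 5. Let $\mathcal Z$ be the support of a random cut attaining $K_G(\nu,R)$.

**Theorem 2 (Performance guarantee and sample complexity).** *Under Assumptions 1–4 and (5), Algorithm 1 is well defined and its output satisfies (6). Thus $\pi_{\mathcal D}$ satisfies (1), with certificate $J_{\rm ub}$. One can take $|\mathcal Z|\le n+1$, and*

$$
M^\star(G,\mu)\le|\mathcal D|\le\Gamma\,\log_2\!\Big(\frac{4n}{(1-\gamma)\eta}\Big)\Big(\frac{4\Delta}{\nu}\Big)^{2pK_G(\nu,R)} . \tag{9}
$$

Appendix II contains the proof. It is an exchange argument. A demonstration is globally optimal, so its restriction to a component is as good as any other plan there, up to boundary terms. Proposition 1(c) controls these terms. The copied plan may be far from every optimal plan at $x$, since only costs are compared.

## IV. Sample Complexity Lower Bound

The fragment size in (9) cannot be avoided by another sampling rule or another policy class.

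**Theorem 3 (Lower bound on every graph).** *There is a constant $L_0$, depending only on $\Delta$, with the following property. If $L_h\ge L_0$, $\beta\ge13$ and $\mu<1/(40\Delta)$, then every nonempty subgraph $H$ of $G$ satisfies*

$$
M^\star(G,\mu)\ \ge\ \frac{2^{K_H(40\Delta\mu)}}{|V(H)|}.
$$

Appendix III contains the proof. A graph that cannot be fragmented contains a weighted region in which all small sets have large boundary. We give each node of this region a secret state value at which acting is slightly profitable, provided its neighbors act too. The optimizer then does nothing unless a large connected set of nodes sits near its secret values. Until that happens, demonstrations carry no information about them.

**Corollary 1 (Characterization).** *Fix the constants, with $L_h\ge L_0$ and $\beta\ge13$. Consider a family of graphs with degrees at most $\Delta$ and a function $\varphi(n)\ge\log(2n)$. The following are equivalent on this family:*

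*(i) $M^\star(G,\mu)\le e^{O(\varphi(n))}$ for every fixed $\mu\in(0,1]$;*

*(ii) $K_G(\epsilon)=O(\varphi(n))$ for every fixed $\epsilon\in(0,1)$.*

*In particular, polynomially many demonstrations suffice for every $\mu$ exactly when $K_G(\epsilon)=O(\log n)$ for every $\epsilon$.*

*Proof.* Take the least $N$ satisfying (5). Then $\nu$ and $R$ do not depend on $G$, so (2), (9) and $\Gamma\le n$ show that (ii) implies (i). Conversely, Theorem 3 gives $K_G(\epsilon)\le\log_2\big(nM^\star(G,\epsilon/(40\Delta))\big)$. ∎

Algorithm 1 is non-adaptive and uses a horizon independent of $n$. Adaptive sampling and expert demonstrations therefore do not enlarge the collection of graph families with polynomial sample complexity.

## V. Grids, Planar Networks and Expanders

In this section $c,C>0$ depend on the fixed constants, including $\gamma$ and $\eta$, and on $D$ or $\alpha$ below. They do not depend on $n$ or $\mu$.

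**Corollary 2 (Explicit rates).** *Let $L_h\ge L_0$ and $\beta\ge13$. Let $\mu$ be below, and $n$ above, suitable constants.*

*(a) On the grid $\{1,\ldots,m\}^D$, with $n=m^D$, we have $M^\star\le\exp(\mu^{-C})\log n$. If $\gamma L_f^2<1$, then*

$$
c\min\{n,\mu^{-D}\}\le\log M^\star\le C\min\{n,\mu^{-D}\}\log^{2D+1}\tfrac1\mu+\log\log n .
$$

*(b) On planar graphs, $M^\star=O(n\log n)$ for each fixed $\mu$. If $\gamma L_f^2<1$, then*

$$
M^\star\le\exp\exp\big(C\mu^{-1}\log^2\tfrac1\mu\big)\,n\log n .
$$

*On complete binary trees of depth at least $1/\mu$, we have $M^\star\ge\exp\exp(c/\mu)$.*

*(c) Let $\alpha>0$. If every set $A$ of at most $n/2$ nodes has at least $\alpha|A|$ neighbors outside $A$, then $M^\star=2^{\Theta(n)}$ for each fixed $\mu$.*

Appendix IV contains the proof. The lower bounds in (a) and (b) show that a steep dependence on $\mu$ is unavoidable for this class of plants, even when the dependence on $n$ is mild.

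## VI. Conclusion

Under Assumptions 1–4, the fragment size of the interaction graph replaces the state dimension in the sample complexity of data-driven MPC. On a general bounded-degree graph, the upper and lower bounds agree up to a change of accuracy, accuracy-dependent factors in the exponent, and polynomial factors in $n$. The constants in the upper bound are large, and it uses exact solutions of (3). The lower bound concerns demonstrations and does not restrict designers who can inspect the model. State constraints without invariance, and the sharp dependence on $\mu$ when $\gamma L_f^2\ge1$, remain open.

## References

[1] S. Pan, A. Castellano and E. Mallada, "Data-driven MPC with adaptively sampled non-expert demonstrations: Performance guarantees and sample complexity," arXiv:2609.22828, 2026.

[2] A. Castellano, S. Pan and E. Mallada, "Data-driven acceleration of MPC with guarantees," arXiv:2511.13588, 2025.

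[3] A. Castellano, S. Rezaei, J. Markowitz and E. Mallada, "Nonparametric policy improvement in continuous action spaces via expert demonstrations," *Reinforcement Learning Conference*, 2025.

[4] A. Bemporad, M. Morari, V. Dua and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

[5] M. Hertneck, J. Köhler, S. Trimpe and F. Allgöwer, "Learning an approximate model predictive controller with guarantees," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[6] A. Tokmak, C. Fiedler, M. N. Zeilinger, S. Trimpe and J. Köhler, "Automatic nonlinear MPC approximation with closed-loop guarantees," arXiv:2312.10199, 2023.

[7] L. Schwenkel, M. Gharbi, S. Trimpe and C. Ebenbauer, "Online learning with stability guarantees: A memory-based real-time model predictive controller," arXiv:1812.09582, 2018.

[8] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

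[9] S. Shin, M. Anitescu and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[10] M. Sperl, L. Saluzzi, D. Kalise and L. Grüne, "Separable approximations of optimal value functions and their representation by neural networks," *SIAM J. Control Optim.*, vol. 64, 2026.

[11] L. Grüne and M. Sperl, "Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems," arXiv:2602.05020, 2026.

[12] B. Samari, A. Nejati and A. Lavaei, "Data-driven control of large-scale networks with formal guarantees: A small-gain free approach," arXiv:2411.06743, 2024.

[13] Z. Dvořák, "Sublinear separators, fragility and subexponential expansion," *European J. Combin.*, vol. 52, 2016.

[14] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[15] M. Romero, M. Wrochna and S. Živný, "Treewidth-pliability and PTAS for Max-CSPs," *SODA*, 2021.

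[16] G. Elek, "Uniform local amenability implies Property A," *Proc. Amer. Math. Soc.*, vol. 149, 2021.

[17] T. Hutchcroft, O. Rospuskova and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[18] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[19] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

[20] L. Lovász, "On decomposition of graphs," *Studia Sci. Math. Hungar.*, vol. 1, 1966.

[21] P. Klein, S. Plotkin and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," *STOC*, 1993.

[22] I. Abraham, C. Gavoille, A. Gupta, O. Neiman and K. Talwar, "Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs," *SIAM J. Comput.*, vol. 48, 2019.

## Appendix I. Proof of Proposition 1

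**Part 1. Horizon truncation.** This is a standard argument, in the spirit of [18]. Nonnegative costs give $J_N\le J$. Along a solution of (3), let $T_t=\gamma^tJ_{N-t}(x_t)$. Then

$$
T_t-T_{t+1}=\gamma^tl(x_t,u_t)\ge\gamma^t\|x_t\|^2\ge T_t/\beta,
$$

so $T_{N-1}\le(1-1/\beta)^{N-1}J_N(x)$. Follow this solution for $N-1$ steps and use $J\le\beta J_1$ to get

$$
J(x)\le J_N(x)-T_{N-1}+\gamma^{N-1}J(x_{N-1})\le J_N(x)+(\beta-1)T_{N-1}.
$$

This proves (a).

**Part 2. Local Lipschitz bound.** For $t<N$, let $\xi_t=\gamma^{t/2}\|x_t-x_t'\|$ and $\omega_t=\gamma^{t/2}\|u_t-u_t'\|$. Then $\xi_{t+1}\le\sqrt\gamma L_f\xi_t+L_u\omega_t$. Young's convolution inequality gives

$$
\|\xi\|\le(\xi_0+L_u\|\omega\|)\sum_{t<N}(\sqrt\gamma L_f)^t .
$$

The map $\Phi(z)=(\gamma^{t/2}h_v(x_t,u_t))_{v,t}$ therefore satisfies

$$
\|\Phi(z)-\Phi(z')\|\le L_h(\|\xi\|+\|\omega\|)\le\Lambda\|z-z'\|.
$$

By induction, $x_{t,v}$ depends only on the entries of $z$ within distance $t$ of $v$. Hence $\Phi_A$ depends only on $z_{A^{+N}}$. Let $z''$ equal $z'$ on $A^{+N}$ and $z$ elsewhere. It is admissible by Assumption 1, and

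$$
\|\Phi_A(z)-\Phi_A(z')\|=\|\Phi_A(z)-\Phi_A(z'')\|\le\Lambda\|(z-z')_{A^{+N}}\|.
$$

Since $e_A=\|\Phi_A\|^2$ and $\Phi(0)=0$, (b) follows.

**Part 3. Localization of optimal plans.** We use Widman's hole-filling technique [19]. Let $m(A)=\|z_A\|^2$, and obtain $z'$ from $z$ by setting the inputs on $A$ to zero. Node costs outside $A^{+N}$ do not change. Optimality and (b) thus give

$$
m(A)\le e_{A^{+N}}(z)\le e_{A^{+N}}(z')\le\Lambda^2\big(\|x_A\|^2+m(A^{+2N})-m(A)\big).
$$

With $\kappa=\Lambda^2/(1+\Lambda^2)=\theta^{2N}$, this reads $m(A)\le\kappa\big(\|x_A\|^2+m(A^{+2N})\big)$. Since $m$ is bounded, iteration yields

$$
m(A)\le\sum_{k\ge0}\kappa^{k+1}\|x_{A^{+2Nk}}\|^2\le\frac{\kappa}{1-\kappa}\sum_v\kappa^{d(v,A)/(2N)}|x_v|^2,
$$

which is (c). ∎

## Appendix II. Proof of Theorem 2

**Part 1. Construction and count.** As in [20], choose a coloring that minimizes the sum of $\theta^{d(v,v')}$ over same-colored pairs. No node benefits from changing color. The left side of (8) is therefore at most $\Gamma$ divided by the number of colors, which proves (8).

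By (8), nodes of the same color are more than $2K$ apart. Each element of $Y_{v,a}$ is supported within distance $K$ of $v$. The summands in step 4 thus have disjoint supports, and their sum lies in $\mathbb X$.

The number of demonstrations is a product of three factors.

- There are at most $2^{K+1}\Gamma/\nu$ colors, because $\theta^{-2}\le2$.
- There are at most $\log_2(4n/\zeta)$ scales, because $K\le n$.
- Each list has length at most $\Delta^{2K}(3/\nu)^{pK}$. Indeed, a connected $k$-set containing $v$ is traced by a walk of length $2(k-1)$ from $v$, so there are at most $\Delta^{2K}$ sets $B$. By volume comparison, each contributes at most $(3/\nu)^{pK}$ points.

Multiplying gives the bound on $|\mathcal D|$ in (9). Carathéodory's theorem, applied to the indicator vectors of the sets $Z^{+R}$, allows $|\mathcal Z|\le n+1$.

**Part 2. Choice of a cut.** Fix $x\in\mathbb X$ and a solution $z^\star=(x,\mathbf u^\star)$ of (3). The random cut satisfies $\mathbb E\,\theta^{d(v,Z)}\le\nu+\theta^R\le2\nu$ for every $v$. Hence some $Z\in\mathcal Z$ has

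$$
q:=\sum_v\theta^{d(v,Z)}|x_v|^2\le2\nu\|x\|^2 .
$$

For any $A\subset Z^{+2N}$ we have $\theta^{d(v,A)}\le2\theta^{d(v,Z)}$. Proposition 1(c) gives

$$
\|z^\star_{Z^{+2N}}\|^2\le2\Lambda^2q. \tag{10}
$$

**Part 3. Choice of a demonstration.** Fix a component $B$ of $G-Z$ and a node $v\in B$. Let $q_B$ be the part of the sum $q$ coming from $B$. Let $a$ be the smallest scale with $a\ge\|x_B\|$. It exists because $\|x_B\|\le\sqrt K$, and

$$
a^2\le4\|x_B\|^2+\zeta/n. \tag{11}
$$

Some $y\in Y_{v,a}$ is supported in $B$ and has $\|y-x_B\|\le\nu a$. The dataset contains a demonstration $\tilde z$ with $\tilde x=y+\sum_{v'}y^{v'}$, where $v'$ runs over the other nodes of the color of $v$ and $y^{v'}\in Y_{v',a}$. In particular $\tilde x_B=y$.

Let $A=B^{+2N}\cap Z^{+2N}$, and apply Proposition 1(c) to $\tilde z$ and $A$. The term $y$ contributes at most

$$
2\sum_{b\in B}\theta^{d(b,Z)}|y_b|^2\le4q_B+4\nu^2a^2
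$$

to the sum. The support of $y^{v'}$ is at distance at least $d(v,v')-2K-2N$ from $A$. By (8), all the other terms together contribute at most $2\nu a^2$. Therefore

$$
\|\tilde z_A\|^2\le\Lambda^2(4q_B+6\nu a^2). \tag{12}
$$

**Part 4. Exchange.** Obtain $z'$ from $\tilde z$ by replacing its inputs on $B$ with those of $\mathbf u^\star$. Node costs outside $B^{+N}$ do not change, so optimality of $\tilde z$ gives

$$
e_{B^\circ}(\tilde z)\le e_{B^{+N}}(\tilde z)\le e_{B^{+N}}(z').
$$

On $B$, the pairs $z'$ and $z^\star$ differ only by the state difference $y-x_B$. Also $B^{+N}\setminus B^\circ\subset Z^{+N}$, so $(B^{+N}\setminus B^\circ)^{+N}\subset A$. Applying Proposition 1(b) to $B^\circ$ and to $B^{+N}\setminus B^\circ$ gives

$$
e_{B^\circ}(\tilde z)\le\Big(\sqrt{e_{B^\circ}(z^\star)}+\Lambda\nu a\Big)^2+\Lambda^2\|z'_A\|^2,
$$

where

$$
\|z_A'\|^2=\|\tilde z_A\|^2-\|\tilde{\mathbf u}_{B^\partial}\|^2+\|\mathbf u^\star_{B^\partial}\|^2 .
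$$

Use the inequality $(\sqrt e+\Lambda\nu a)^2\le(1+\nu)e+2\nu\Lambda^2a^2$ twice, once here and once in the definition of $s_B$. With (12), this yields

$$
\begin{aligned}
s_B(x,\tilde z)&\le(1+3\nu)e_{B^\circ}(z^\star)+6\nu\Lambda^2a^2+2\Lambda^2\big(\|\tilde z_A\|^2+\|\mathbf u^\star_{B^\partial}\|^2\big)\\
&\le(1+3\nu)e_{B^\circ}(z^\star)+2\Lambda^2\|\mathbf u^\star_{B^\partial}\|^2+8\Lambda^4q_B+18\Lambda^4\nu a^2 .
\end{aligned}
$$

**Part 5. Summation.** Sum over the at most $n$ components and add $\Lambda^2\|x_{Z^{+2N}}\|^2$. By (10) and (11),

$$
\hat J(x)\le(1+3\nu)J_N(x)+12\Lambda^4q+18\Lambda^4\nu\big(4\|x\|^2+\zeta\big).
$$

Now use $q\le2\nu\|x\|^2$ and $J_N(x)\le e_V(x,0)\le\Lambda^2\|x\|^2$. We obtain

$$
\hat J(x)\le J_N(x)+100\Lambda^4\nu\big(\|x\|^2+\zeta\big),
$$

which is (6). ∎

## Appendix III. Proof of Theorem 3

Distances, neighbors and cuts in this appendix refer to $H$. Set

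$$
\epsilon=40\Delta\mu,\qquad K=K_H(\epsilon)-1,\qquad g=10\mu=\frac{\epsilon}{4\Delta},\qquad Q=2\Delta^2 .
$$

Note that $g<1/8$. For node weights $w$, write $w(S)=\sum_{v\in S}w_v$.

**Part 1. A region where small sets expand.** No random $K$-cut contains each node with probability at most $\epsilon$. By the minimax theorem, there is a probability vector $w^0$ on $V(H)$ with $w^0(Z)>\epsilon$ for every $K$-cut $Z$. Smooth it by setting

$$
w_v=\sum_{v'}(2\Delta)^{-d(v,v')}w^0_{v'} .
$$

Then $w\ge w^0$, the total weight is at most $2$, and $w_v\le2\Delta w_{v'}$ for adjacent $v,v'$.

We now apply the greedy removal argument familiar from hyperfiniteness (compare [15], [16]). Start with $W=\{v:w_v>0\}$ and $Z=V(H)\setminus W$. For $S\subset W$, let $\partial S$ be the set of nodes of $W\setminus S$ adjacent to $S$. While some nonempty $S\subset W$ has $|S|\le K$ and $w(\partial S)\le\frac\epsilon2w(S)$, add $\partial S$ to $Z$ and delete $S\cup\partial S$ from $W$.

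The selected sets $S$ are disjoint and mutually nonadjacent. If $W$ became empty, $Z$ would be a $K$-cut with $w^0(Z)\le w(Z)\le\epsilon$, which is impossible. The process therefore ends with $W\ne\emptyset$ and

$$
w(\partial S)>\tfrac\epsilon2\,w(S)\qquad\text{for all }S\subset W\text{ with }1\le|S|\le K. \tag{13}
$$

Rescale $w$ so that $\max_{v\in W}w_v=1$. Then $w(W)\ge\eta$. Put $\sigma_v=\sqrt{w_v}$.

**Part 2. The plants.** Take $\mathbb X_v=\mathbb U_v=[-1,1]$, with $\mathbb X_v$ embedded in $\mathbb R^p$, and take $f\equiv0$. A *key* is a vector $k\in\{1,\ldots,Q\}^W$. Let $\alpha_j=\frac12+\frac j{2Q}$. For $v\in W$ define

$$
\begin{aligned}
\phi_v&=\min\{\sigma_v,2|x_v|\}, &\psi_v&=\big(1-4Q\,|x_v/\sigma_v-\alpha_{k_v}|\big)_+,\\
r_v&=\min\{1,u_v^2/w_v\}, & t_v&=\max_{v'\in W,\ v'\sim v}(r_v-r_{v'})_+,
\end{aligned}
$$

where an empty maximum is $0$. The plant with key $k$ has

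$$
h_v=\big(x_v,\ u_v,\ \phi_v\sqrt{b_v}\big),\qquad b_v=3+\psi_v\big(t_v-(1+g)r_v\big)\in[1,3].
$$

All other nodes of $G$ have $h_v=(x_v,u_v)$. The *null plant* is defined in the same way with $\psi_v\equiv0$.

The function $\phi_v$ is $2$-Lipschitz and bounded by $\sigma_v$. Because adjacent weights are comparable, $b_v$ is $O(\Delta^2/\sigma_v)$-Lipschitz in each argument. So $h_v$ is $O(\Delta^2)$-Lipschitz in each argument, and $h$ has a Lipschitz constant $L_0$ depending only on $\Delta$. Moreover,

$$
J(x)=\min_ul(x,u)\le l(x,0)\le13\|x\|^2 .
$$

All these plants therefore satisfy Assumptions 1–4.

Call $v$ *matched* at $x$ if $\psi_v>0$. In that case $\phi_v=\sigma_v$. For a given $x_v$, at most one value of $k_v$ makes $v$ matched. Call $x$ *revealing* for $k$ if some connected set of $K+1$ nodes of $W$ is entirely matched.

**Part 3. Other states give no information.** Let $S_s=\{v\in W:r_v>s\}$. Using $u_v^2\ge w_vr_v$ and integrating over level sets,

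$$
l(x,u)-l(x,0)\ \ge\ \sum_{v\in W}w_v\big[r_v+\psi_v(t_v-(1+g)r_v)\big]=\int_0^1\Psi(S_s)\,ds, \tag{14}
$$

where

$$
\Psi(S)=\sum_{v\in S}w_v\Big[1-(1+g)\psi_v+\psi_v\mathbf 1\{v\text{ has a neighbor in }W\setminus S\}\Big].
$$

Let $T$ consist of the matched nodes of $S$ that have no neighbor in $W\setminus S$. The bracket is at least $-g$ on $T$ and at least $1-g$ on $S\setminus T$. Thus

$$
\Psi(S)\ge(1-g)\,w(S\setminus T)-g\,w(T). \tag{15}
$$

Suppose $x$ is not revealing and $S\neq\emptyset$. Each component of $T$ has at most $K$ nodes, and its boundary lies in $S\setminus T$. A node borders at most $\Delta$ components. Summing (13) over the components gives $\frac\epsilon2w(T)\le\Delta\,w(S\setminus T)$, that is,

$$
g\,w(T)\le\tfrac12w(S\setminus T).
$$

In particular $S\setminus T\ne\emptyset$, and (15) gives $\Psi(S)>0$.

By (14), every input that is nonzero on $W$ costs more than $u=0$. So does every other nonzero input, since it only adds $\|u\|^2$. The unique optimal plan from $x$ is therefore zero, for every horizon. Its states and node costs do not depend on $k$. The demonstration is thus identical to that of the null plant.

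There are at most $|V(H)|\Delta^{2K}$ connected sets of $K+1$ nodes. For a fixed $x$ and a uniformly random key,

$$
\mathbb P(x\text{ is revealing})\le|V(H)|\Delta^{2K}Q^{-K-1}\le\tfrac14|V(H)|\,2^{-K_H(\epsilon)}. \tag{16}
$$

**Part 4. No policy works for both the null plant and a keyed plant.** Let $x^k_v=\sigma_v\alpha_{k_v}$ on $W$ and $x^k_v=0$ elsewhere. The number $c_k=l(x^k,0)\le4w(W)$ is the same for all our plants.

Suppose $\pi$ satisfies (1) for the null plant, and let $u=\pi(x^k)$. For that plant $J(x^k)=c_k$ and $J_\pi(x^k)\ge c_k+\|u\|^2$. Hence

$$
\|u\|^2\le\mu(c_k+\eta)\le5\mu\,w(W).
$$

For the plant with key $k$, every $\psi_v$ equals $1$ at $x^k$. The input equal to $\sigma_v$ on $W$ and zero elsewhere shows that $J(x^k)\le c_k-g\,w(W)$. By (14), $J_\pi(x^k)\ge c_k-g\|u\|^2$. Therefore

$$
J_\pi(x^k)-J(x^k)\ge10\mu(1-5\mu)\,w(W)>5\mu\,w(W)\ge\mu\big(J(x^k)+\eta\big),
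$$

and $\pi$ violates (1) for this plant.

**Part 5. Adaptive learners.** Consider a successful learner with at most $M$ requests. Fix its random seed and run it on the null plant. The resulting queries are independent of a uniformly random key $k$. If none is revealing for $k$, then by Part 3 and induction the run on plant $k$ is identical and returns the same policy. By Part 4, that policy can succeed on plant $k$ only if it fails on the null plant. Averaging over the seed and the key, and using (16),

$$
\tfrac23\le\tfrac13+\tfrac M4|V(H)|\,2^{-K_H(\epsilon)} .
$$

Hence $M\ge2^{K_H(\epsilon)}/|V(H)|$. ∎

**Remark 2 (Known quadratic cost).** The key can be placed in the dynamics instead. Give each node a state $(x_v,y_v)\in[-\frac12,\frac12]^2$ and the known cost $x_v^2+y_v^2+u_v^2$. Set $x_v^+=0$, and set $y_v^+=\phi_v\sqrt{b_v/\gamma}$ on $W$ and $y_v^+=0$ elsewhere. Rescale so that $\max_W w_v=\gamma/16$. The first two stages reproduce the cost above, up to the known term $\|y\|^2$. The same bound then holds for $p\geq2$ and $\eta\le\gamma/16$, with $L_f,L_u$ depending only on $\Delta$ and $\gamma$.

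**Remark 3 (Sensitivity need not decay).** On any connected graph, take the keyed plant with $W=V$, $w\equiv1$ and $g=1/(2n)$. At $x^k$ we have $\Psi(V)=-\frac12$, while (15) gives $\Psi(S)\ge\frac12$ for every other nonempty $S$. Every optimal input thus has $|u_v|=1$ at all nodes. If one coordinate of $x^k$ is set to zero, then $\Psi(S)\ge\frac12$ for all nonempty $S$, and the optimal input is zero everywhere. Theorem 2 applies to this plant.

## Appendix IV. Proof of Corollary 2

Take the least $N$ satisfying (5), so that $N=O(\log\frac1\mu)$. We have $1/\log(1/\theta)=O(N\Lambda^2)$. In general, $\Lambda$, $1/\nu$ and $R$ are at most $\mu^{-C}$. If $\gamma L_f^2<1$, then $\Lambda=O(1)$, $\nu\ge c\mu$ and $R=O(\log^2\frac1\mu)$.

**Part 1. Grids.** Let $k=\lceil D(2R+1)/\nu\rceil$ and choose a uniformly random residue modulo $k$. Let $Z$ contain the nodes having some coordinate in this residue class. Then $\mathbb P(d(v,Z)\le R)\le\nu$, so

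$$
K_G(\nu,R)\le\min\big\{n,\ (D(2R+1)/\nu)^D\big\}.
$$

Also $\Gamma\le\big(\frac{1+\theta}{1-\theta}\big)^D$. Both upper bounds follow from (9).

For the lower bound, let $H$ be a subgrid of side $j=\min\{m,\lfloor1/(81D\Delta\mu)\rfloor\}$. Join each ordered pair of its nodes by the path that corrects the coordinates in order. Each node lies on at most $Dj^{D+1}$ of these $j^{2D}$ paths. A cut whose components have at most $j^D/2$ nodes meets at least half of the paths. It therefore contains at least a fraction $1/(2Dj)>40\Delta\mu$ of the nodes. Thus $K_H(40\Delta\mu)>j^D/2$, and Theorem 3 gives $M^\star\ge2^{j^D/2}/j^D$.

**Part 2. Planar graphs and trees.** We use the padded decomposition theorem [21], [22]. There is an absolute constant $C_0$ such that, for every planar graph and every $\rho>0$, some random partition has parts of diameter at most $\rho$ in $G$ and splits each ball of radius $t$ with probability at most $C_0t/\rho$.

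Take $\rho=C_0(R+1)/\nu$, and let $Z$ contain the nodes having a neighbor in another part. Each component of $G-Z$ lies in one part. If $d(v,Z)\le R$, then the ball of radius $R+1$ around $v$ is split. Hence $K_G(\nu,R)\le\Delta^{\rho+1}$, and (9) with $\Gamma\le n$ gives the upper bounds.

For a complete binary tree, let $H$ consist of levels $0,\ldots,j$, where $j+1=\lfloor1/(81\Delta\mu)\rfloor$. Give each node of level $i$ the weight $2^{-i}$, which is the fraction of the leaves of $H$ below it. A random cut that contains each node with probability at most $40\Delta\mu$ has expected weight less than $1/2$. Some realization therefore leaves more than half of the leaves connected to the root. Thus $K_H(40\Delta\mu)>2^{j-1}$, and Theorem 3 gives $M^\star\ge2^{2^{j-1}}/2^{j+1}$.

**Part 3. Expanders.** Suppose all components of $G-Z$ have at most $n/2$ nodes. Counting their neighbors gives $\Delta|Z|\ge\alpha(n-|Z|)$. Hence $K_G(\epsilon)>n/2$ for $\epsilon<\alpha/(\alpha+\Delta)$, and Theorem 3 gives $M^\star\ge2^{n/2}/n$ for small $\mu$. The matching upper bound is (9) with $K_G(\nu,R)\le n$. ∎
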